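# Efficient inference for structured elliptical copula models in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite-dimensional parameter governing the correlation matrix of a $p$-variate elliptical copula is to be estimated from $n$ observations, when neither the generator nor any margin is known. In Toeplitz and panel regression models the information on this parameter grows like $np$, so that biases which are harmless for a single correlation become dominant. It is shown that, if the spectrum of the correlation matrix is bounded away from zero and infinity, one rank-based estimator attains the efficiency bound of the Gaussian copula model for all generators with tight log-radii. No moment or smoothness condition is imposed on the generator. The dimension must exceed some positive power of $n$, but it has no upper bound. The limiting variance is optimal for every scale mixture of normals, even when the mixing law is known. For Gaussian copulas, an explicit recentering of the normal-score matrix yields an efficient estimator in every dimension, which answers a question of Zhao and Genest.

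**MSC 2020 subject classifications:** Primary 62F12, 62H05; secondary 62G20, 62H12.

**Keywords and phrases:** Adaptive estimation, elliptical copula, incidental parameters, normal scores, ranks, semiparametric efficiency.

## 1. Introduction

Suppose that $p$ continuous variables are recorded on $n$ subjects, and that they become jointly elliptical after unknown increasing transformations. When $p$ is large, their copula correlation matrix is often described by a few parameters,

$$\Sigma=\Sigma(\theta),\qquad \theta\in\Theta\subset\mathbb R^d .$$

Examples are Toeplitz models and multivariate response regressions whose equations share coefficients. The generator, the $p$ margins and the $n$ latent radii are then nuisances. How much precision about $\theta$ do they cost?

For a Gaussian copula in fixed dimension, the answer is known. Klaassen and Wellner [11] proved that the normal-score correlation is efficient. Hoff et al. [9] obtained information bounds for structured models, and Segers et al. [17] attained them with a one-step estimator. Zhao and Genest [23], in a study of elliptical copula regression, showed that the entries of the normal-score matrix remain asymptotically linear in high dimensions when the copula is Gaussian. They closed by leaving open the high-dimensional counterpart of the result in [17]. Their entrywise remainder has since been reduced to $(\ln p+\ln\ln n)/n$ by T. Zhao [22]. An operator norm approximation for $p=O(n)$ is given in [10].

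These approximations do not settle the question, because the relevant precision is now $(np)^{-1/2}$. Take $p/2$ independent Gaussian pairs with common correlation $\theta\ne0$. The one-step estimator then averages $p/2$ normal-score correlations. By Proposition 2.2 in [22], its bias is asymptotic to $-\theta\ln\ln n/n$. This exceeds its standard deviation once $p\gg n/(\ln\ln n)^2$. The margins thus act as incidental parameters in the sense of Neyman and Scott [14].

For other elliptical copulas, normal scores are generally inconsistent. The existing theory rests on Kendall's tau [2, 8, 21, 23], which is valid for every generator but inefficient even for the Gaussian one. If the margins were untransformed, the radii could be divided out as in Tyler's method [18]. That cannot be done directly with ranks, and even identifying the generator is a delicate matter [5].

Our main result, Theorem 4.3, is that **in high dimensions the unknown generator costs nothing, and the unknown margins cost no more than unknown scale factors**. One rank-based estimator has the limit law of an efficient estimator computed from latent Gaussian data with unknown variances. This holds whenever $p\ge n^{\epsilon}$ for some $\epsilon>0$, however large $p$ may be. To our knowledge, efficiency at the rate $(np)^{-1/2}$ in these models has not been obtained before, even for the Gaussian generator.

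The proof begins with a variance bound for normal scores which holds in every direction and every dimension. We then observe that the frequency with which one subject is ranked between two others reveals their relative radii. Subjects with almost equal radii can therefore be grouped, and normal scores are almost efficient within a group. Finally, the bias caused by ranking, grouping and estimating the radii is removed to every polynomial order in $1/p$.

The last step uses the principle of iterated bias correction [7, 12]; see [4] for another higher-order treatment of incidental parameters. The new difficulties here are that the statistics are discontinuous and the columns are dependent.

### 1.1. Plan of the paper

Section 2 introduces the model and its efficiency bound. A preliminary estimator is given in Section 3 and made efficient in Section 4. Section 5 contains the proofs, and Section 6 describes the limits of the results.

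### 1.2. Notations and conventions

We write $[N]=\{1,\dots,N\}$ and $|\cdot|$ for the Euclidean norm. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|A\|_F^2=\langle A,A\rangle$. The Hadamard product is $\odot$, and $\operatorname{diag}(A)$ is the diagonal part of $A$. Scalar functions act entrywise on matrices.

The $L^q$ norm of a random vector is $\|\cdot\|_q$. For a function $u$ on $\mathbb R^N$, the norm $\|u\|_q$ and the word *centered* refer to the standard normal law. The norm $\|g\|_{C^l}$ is the largest supremum norm of a derivative of $g$ of order at most $l$. We put $\lambda_m=\ln\ln m$ for $m\ge3$.

Fix $K\ge2$, and let $\mathcal C_K$ be the set of $p\times p$ correlation matrices with spectrum in $[1/K,K]$. Their off-diagonal entries are at most $1-1/K$ in absolute value. Constants $C$ depend only on $K$ and $\Theta$, and subscripts indicate further dependence. Limits are taken as $n\to\infty$. The dimension $p\ge2$, the true parameter, the margins and the law of the radii may all vary with $n$.

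## 2. Model setup and efficiency bound

The observations are

$$X_{ij}=h_j(r_iW_{ij}),\qquad i\in[n],\ j\in[p]. \tag{2.1}$$

Here $h_1,\dots,h_p$ are unknown strictly increasing functions. The vectors $\Sigma^{-1/2}W_i$ are independent and uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$. The vector of radii $(r_1,\dots,r_n)$ has positive entries, is independent of the $W_i$, and has an unknown law. Taking the radii iid gives a sample from an arbitrary elliptical copula.

Let $\zeta_1,\dots,\zeta_n>0$ be iid, independent of the $W_i$, with $p\zeta_i^2\sim\chi^2_p$. Then the vectors $Z_i=\zeta_iW_i$ are iid $\mathcal N(0,\Sigma)$. The Gaussian copula corresponds to $r_i=\zeta_i$. A *scale mixture of normals* corresponds to $r_i=\xi_i\zeta_i$, where the $\xi_i>0$ are iid and independent of the $Z_i$.

**Assumption 2.1.** *The set $\Theta\subset\mathbb R^d$ is fixed, compact and convex, and the true parameter stays in a fixed compact subset of its interior. For some $\gamma=\gamma_n\ge1$ and all $\theta,\theta'\in\Theta$:*

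*(i) $\Sigma(\theta)\in\mathcal C_K$;*

*(ii) $\|\Sigma(\theta)-\Sigma(\theta')\|_F\ge\sqrt\gamma\,|\theta-\theta'|/K$;*

*(iii) the partial derivatives of $\Sigma(\cdot)$ of orders $1,\dots,d+1$ are continuous, with entries bounded by $K$ and Frobenius norms bounded by $K\sqrt\gamma$.*

Thus $\gamma$ measures how many entries depend on $\theta$. One has $\gamma=p$ for the matrix $(\theta^{|j-k|})$ with $|\theta|\le c<1$, and for well-conditioned banded Toeplitz models.

**Assumption 2.2.** *As $L\to\infty$, $\ \sup_n\max_{i,i'\in[n]}\Pr\{|\ln(r_i/r_{i'})|>L\}\to0$.*

Every scale mixture with a fixed mixing law satisfies this assumption, including all Student copulas. The radii may also be serially dependent or deterministic.

We recall the efficient score from Proposition 2.8 in [17]. Let $\Omega=\Sigma^{-1}$. For $a\in[d]$, let $D_a$ be the diagonal matrix whose diagonal is $-(I_p+\Omega\odot\Sigma)^{-1}(\Omega\odot\partial_a\Sigma)\mathbf 1$. Set

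$$A_a=\Omega(\partial_a\Sigma)\Omega+\Omega D_a+D_a\Omega,\qquad
\Delta_a=\frac12\sum_{i=1}^nZ_i^\top A_aZ_i,\qquad
\mathcal I_{ab}=\frac12\operatorname{tr}(A_a\Sigma A_b\Sigma).$$

All these quantities are functions of $\theta$. Direct multiplication gives

$$\operatorname{diag}(A_a\Sigma)=0,\qquad
\Sigma A_a\Sigma=\partial_a\Sigma+D_a\Sigma+\Sigma D_a,\qquad
\langle A_a,\partial_b\Sigma\rangle=2\mathcal I_{ab}. \tag{2.2}$$

Since $\Omega\odot\Sigma\succeq0$, we have $\|A_a\|_F\le C\|\partial_a\Sigma\|_F$. The reverse inequality, with another constant, follows from (2.2) because $\operatorname{diag}(\Sigma A_a\Sigma)=2D_a$. Both bounds apply to directional derivatives. Hence the eigenvalues of $\mathcal I$ are of exact order $\gamma$.

Centered Gaussian quadratic forms have kurtosis at most 15. Lyapunov's theorem therefore gives $(n\mathcal I)^{-1/2}\Delta\rightsquigarrow\mathcal N(0,I_d)$. Our goal is an estimator satisfying

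$$\{n\mathcal I(\theta)\}^{1/2}(\widehat\theta-\theta)
=\{n\mathcal I(\theta)\}^{-1/2}\Delta(\theta)+o_P(1)\ \rightsquigarrow\ \mathcal N(0,I_d). \tag{2.3}$$

The least favorable submodels of [9, 11, 17] show that this cannot be improved.

**Proposition 2.3.** *Suppose that Assumption 2.1 holds and that the model is a scale mixture of normals with known mixing law. Fix an interior point $\theta$ and put $J_n=\{n\mathcal I(\theta)\}^{1/2}$. For all estimators $\bar\theta$, rank-based or not, and every bounded continuous bowl-shaped loss $\mathcal L$,*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{|J_n(\theta'-\theta)|\le c}\ \sup_{h}\ 
\mathrm E_{\theta',h}\,\mathcal L\{J_n(\bar\theta-\theta')\}\ \ge\ \mathrm E\,\mathcal L\{\mathcal N(0,I_d)\}.$$

*This remains true if the $h_j$ are restricted to be linear.*

An estimator that satisfies (2.3) along all sequences of parameters and margins attains this bound.

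## 3. First estimation of $\theta$

Let $\widehat T$ be the empirical Kendall's tau matrix, and put $T(\vartheta)=(2/\pi)\arcsin\Sigma(\vartheta)$. Let $\check\theta$ minimize $\|\widehat T-T(\vartheta)\|_F$ over $\Theta$. Following Le Cam's discretization device [19, Section 5.7], let $\widetilde\theta$ be a point of $\Theta\cap(n\gamma)^{-1/2}\mathbb Z^d$ nearest to $\check\theta$.

**Proposition 3.1.** *Under Assumption 2.1, $\widetilde\theta-\theta=O_P\{(n\gamma)^{-1/2}\}$, whatever the dimension and the radii.*

## 4. Second estimation of $\theta$

### 4.1. Preliminaries

For a symmetric matrix $A$, define

$$\ell_{\Sigma,A}(z)=\sum_{j,k}A_{jk}\Big\{z_jz_k-\frac{\Sigma_{jk}}2(z_j^2+z_k^2)\Big\}
=z^\top\{A-\operatorname{diag}(A\Sigma)\}z .$$

The terms in the first pair of braces are the efficient influence functions of [11]. The function $\ell_{\Sigma,A}$ does not depend on the diagonal of $A$. By (2.2), $\Delta_a=\sum_i\ell_{\Sigma,A_a}(Z_i)/2$.

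We seek rank statistics $\Psi(\Sigma_0,A)$, indexed by a working matrix $\Sigma_0\in\mathcal C_K$ and a symmetric matrix $A$, with the following property. For all deterministic sequences $\Sigma_0$ and $A$ with $\|\Sigma-\Sigma_0\|_F=O(n^{-1/2})$,

$$\Psi(\Sigma_0,A)=\sum_{i=1}^n\ell_{\Sigma,A}(Z_i)+n\langle A,\Sigma-\Sigma_0\rangle+o_P(\sqrt n\,\|A\|_F). \tag{4.1}$$

Given such statistics, set

$$\widehat\theta=\widetilde\theta+\{2n\mathcal I(\widetilde\theta)\}^{-1}
\Big(\Psi\{\Sigma(\widetilde\theta),A_a(\widetilde\theta)\}\Big)_{a\in[d]}. \tag{4.2}$$

**Proposition 4.1.** *Under Assumption 2.1 and (4.1), the estimator (4.2) satisfies (2.3).*

### 4.2. The Gaussian case

For $z\in\mathbb R^m$ with ranks $R_1,\dots,R_m$, let $s(z)$ be the vector with entries $\Phi^{-1}\{R_i/(m+1)\}$, rescaled so that $|s(z)|^2=m$. The normal-score matrix $\Sigma_n$ has entries $\langle s(X_{\bullet j}),s(X_{\bullet k})\rangle/n$, where $X_{\bullet j}$ is the $j$th data column.

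Let $\kappa_n(\rho)$ be the mean of such an entry under a bivariate Gaussian copula with correlation $\rho$. This function of one variable can be tabulated in advance. Define

$$\Psi_G(\Sigma_0,A)=n\langle A,\Sigma_n-\kappa_n(\Sigma_0)\rangle .$$

**Theorem 4.2.** *Suppose that the copula is Gaussian. For all $n\ge3$, $p\ge2$, $\Sigma,\Sigma_0\in\mathcal C_K$ and symmetric $A$,*

$$\Big\|\Psi_G(\Sigma_0,A)-\sum_{i=1}^n\ell_{\Sigma,A}(Z_i)-n\langle A,\Sigma-\Sigma_0\rangle\Big\|_2
\le C\lambda_n\|A\|_F\,(1+\|\Sigma-\Sigma_0\|_F).$$

*Hence, under Assumption 2.1, the estimator (4.2) based on $\Psi_G$ satisfies (2.3) with no condition on $p$.*

### 4.3. The elliptical case

**Theorem 4.3.** *There exist rank statistics $\Psi(\Sigma_0,A)$, whose construction uses only $n,p,K,\Sigma_0$ and $A$, such that (4.1) holds in Model (2.1) whenever $\Sigma\in\mathcal C_K$, Assumption 2.2 holds, and*

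$$\ln n=O(\ln p).$$

*If Assumption 2.1 also holds, then the estimator (4.2) satisfies (2.3).*

The statistics are constructed in Section 5.4. The limiting covariance does not involve the generator. Consequently $n(\widehat\theta-\theta)^\top\mathcal I(\widetilde\theta)(\widehat\theta-\theta)\rightsquigarrow\chi^2_d$, which gives confidence regions without further estimation.

**Remark 4.4.** Some growth of $p$ is necessary. For a Student law with $v$ degrees of freedom, the information along the submodels used for Proposition 2.3 is $(v+p)/(v+p+2)$ times $\mathcal I$. This follows from the information formula in [13] and $\operatorname{tr}(A_a\Sigma)=0$. In fixed dimension, therefore, no regular estimator satisfies (2.3) for Student copulas.

### 4.4. Illustration

Consider the regression model of [23] with $q$ responses, $q$ covariates and a common slope:

$$g_k(Y_k)=\beta f_k(X_k)+\varepsilon_k,\qquad k\in[q].$$

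Let the transformed covariates have identity covariance and be uncorrelated with the errors. Let $\operatorname{cov}(\varepsilon)=(1-\beta^2)R_\rho$, where $R_\rho=(\rho^{|k-l|})$. Assumption 2.1 holds for $(\beta,\rho)\in[-c,c]^2$ with $c<1$ and $\gamma=p=2q$.

At $\beta=0$, the information matrix is diagonal and $\mathcal I_{\beta\beta}=\operatorname{tr}(R_\rho^{-1})$. Under the conditions of Theorem 4.3,

$$\sqrt{nq}\ \widehat\beta\ \rightsquigarrow\ \mathcal N\Big(0,\frac{1-\rho^2}{1+\rho^2}\Big).$$

Pooled least squares has limiting variance 1 at this point, even with Gaussian data and known transformations. In this example, ranks recover the entire benefit of the error precision matrix, under every admissible generator.

## 5. Mathematical arguments

### 5.1. Preliminaries

We use two classical inequalities. First, if $F$ is a Gaussian vector with covariance at most $K$ times the identity, and $f$ is a smooth vector-valued map, then

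$$\|f(F)-\mathrm Ef(F)\|_q\le C_q\big\|\,\|\nabla f(F)\|_F\big\|_q,\qquad q\ge2; \tag{5.1}$$

see [16]. Second, on a Euclidean space or a fixed compact interval,

$$\|g\|_{C^l}\le C_L\|g\|_{C^0}^{1-l/L}\|g\|_{C^L}^{l/L},\qquad 0\le l\le L, \tag{5.2}$$

where the constant also depends on the domain; see [15].

In the next two lemmas, $Z_{\bullet j}$ and $W_{\bullet j}$ are the columns formed from $N$ rows, and $\Sigma\in\mathcal C_K$. The covariance splitting in the first proof is the device of Barber and Kolar [2]. Part (b) is a form of the spectral gap inequality for Gaussian Gibbs samplers [1].

**Lemma 5.1.** *Let $u,v$ be centered maps from $\mathbb R^N$ to a common Euclidean space. Assume that all functions below have polynomial growth. With constants independent of all dimensions:*

*(a) $\|\sum_jc_ju(Z_{\bullet j})\|_q\le C_q|c|\,\|u\|_q$ for $q\ge2$.*

*(b) If $f,f_1,\dots,f_p$ are functions of the columns and $f_j$ does not depend on column $j$, then $\operatorname{var}f\le C\sum_j\mathrm E(f-f_j)^2$.*

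*(c) For every matrix $A$, $\ \operatorname{var}\sum_{j,k}A_{jk}\langle u(Z_{\bullet j}),v(Z_{\bullet k})\rangle\le C\|A\|_F^2\|u\|_4^2\|v\|_4^2$.*

*Proof.* Write $Z=F+K^{-1/2}G$. Here $G$ has iid standard normal entries and is independent of $F$, whose rows are iid $\mathcal N(0,\Sigma-I_p/K)$. Given $F$, the columns of $Z$ are independent. For a scalar or vector-valued function $\varphi$, put $\bar\varphi(F)=\mathrm E_G\,\varphi(F+K^{-1/2}G)$. Gaussian integration by parts and Bessel's inequality bound the derivative in column $j$ by

$$\|\nabla_j\bar\varphi(F)\|_F^2\le K\,\mathrm E\{|\varphi(Z)|^2\mid F\}. \tag{5.3}$$

For (a), let $S$ be the sum. The conditional Marcinkiewicz–Zygmund inequality and Minkowski's inequality in $L^{q/2}$ give $\|S-\bar S\|_q\le C_q|c|\|u\|_q$. Apply (5.3) to each summand, and then (5.1) and Minkowski's inequality. This gives the same bound for $\|\bar S\|_q$.

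For (b), the Efron–Stein inequality gives $\mathrm E\operatorname{var}(f\mid F)\le\sum_j\mathrm E(f-f_j)^2$. Since $\nabla_j\bar f_j=0$, inequalities (5.1) and (5.3), with $\varphi=f-f_j$, bound $\operatorname{var}\bar f$ by a multiple of the same sum.

For (c), the diagonal terms are covered by (a), applied to the centered version of $\langle u,v\rangle$. For the remaining terms, use (b) with

$$f-f_j=\Big\langle u(Z_{\bullet j}),\sum_{k\ne j}A_{jk}v(Z_{\bullet k})\Big\rangle+\Big\langle v(Z_{\bullet j}),\sum_{k\ne j}A_{kj}u(Z_{\bullet k})\Big\rangle .$$

The Cauchy–Schwarz inequality and (a) with $q=4$ finish the proof. □

The next lemma passes from Gaussian to spherical rows by a density comparison of the kind used in [6].

**Lemma 5.2.** *(a) For $p\ge9$, parts (a) and (c) of Lemma 5.1 hold with $W$ in place of $Z$, with constants that also depend on $N$.*

*(b) Let $J\subset[p]$ have $b$ elements, and let $\varphi$ be measurable with $|\varphi|\le1$. For $p$ larger than a constant depending on $b$ and $l$, the derivatives of order at most $l$ of*

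$$(x,\Sigma_{JJ})\longmapsto \mathrm E\,\varphi\big\{(e^{x_i}W_{ij})_{i\in[N],\,j\in J}\big\}$$

*are bounded by $C_{N,b,l}$, uniformly in $x\in\mathbb R^N$.*

*Proof.* Let $Q(z)=z^\top\Sigma_{JJ}^{-1}z$, and let $\phi_k$ be the $\chi^2_k$ density. The law of $W_{iJ}$ is that of $Z_{iJ}$ given $Z_i^\top\Omega Z_i=p$. Its density relative to the law of $Z_{iJ}$ is therefore

$$\phi_{p-b}\{p-Q(z)\}/\phi_p(p).$$

By Stirling's formula, this ratio is bounded by an absolute constant when $p\ge9$ and $b\le2p/3$.

Divide $[p]$ into four sets of size at most $p/3$. A linear sum splits into four pieces and a bilinear sum into sixteen. Each piece involves at most $2p/3$ columns. Its absolute moments about its Gaussian mean are thus at most $C^N$ times their Gaussian values. The triangle inequality gives (a).

For (b), the Lebesgue density of $e^{x_i}W_{iJ}$ is

$$c_{p,b}\,e^{-bx_i}(\det\Sigma_{JJ})^{-1/2}\{1-e^{-2x_i}Q(z)/p\}_+^{(p-b-2)/2},$$

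where $c_{p,b}$ is bounded in $p$. Differentiate at most $l$ times and change variables from $z$ to $e^{x_i}z$. For large $p$, the resulting integrand is bounded by a fixed polynomial in $|z|$ times $e^{-Q(z)/4}$. The derivatives of the density are hence bounded in $L^1$. The same is true for the product of the $N$ densities. □

### 5.2. Proofs for Sections 2 and 3

*Proof of Proposition 2.3.* Fix $v\in\mathbb R^d$ and put $t=J_n^{-1}v$ and $D=\sum_at_aD_a$. Take the parameter $\theta+t$ and the margins $h_j(y)=e^{D_{jj}}y$. The data are obtained by multiplying iid $\mathcal N(0,\Sigma+H)$ vectors by the $\xi_i$, where

$$H=e^D\Sigma(\theta+t)e^D-\Sigma=\sum_at_a\Sigma A_a\Sigma+O(1/n)$$

in Frobenius norm. It suffices to prove the bound in the more informative experiment in which these Gaussian vectors and the $\xi_i$ are observed.

We have $\|H\|_F=O(n^{-1/2})$. Expanding the inverse and the determinant of $\Sigma+H$ shows that the log-likelihood ratio is

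$$\frac12\sum_i\{Z_i^\top\Omega H\Omega Z_i-\operatorname{tr}(\Omega H)\}-\frac n4\operatorname{tr}\{(\Omega H)^2\}+O_P(\sqrt n\|H\|_F^2+n\|H\|_F^3).$$

This equals $v^\top J_n^{-1}\Delta-|v|^2/2+o_P(1)$. The experiment is thus locally asymptotically normal with identity information. The local asymptotic minimax theorem [20, Theorem 3.11.5] gives the result. □

*Proof of Proposition 3.1.* Condition on the radii. The vector $\Sigma^{-1/2}(r_iW_i-r_{i'}W_{i'})$ is rotationally invariant and almost surely nonzero. The signs of $r_iW_i-r_{i'}W_{i'}$ are therefore distributed as those of $Z_1$, and each pair of rows contributes a kernel with mean $T(\theta)$.

Write $\widehat T$ as an average, over permutations, of means over $\lfloor n/2\rfloor$ disjoint pairs of rows. Convexity and Lemma 5.2(a) with $N=2$ give, for every matrix $A$,

$$\mathrm E\langle A,\widehat T-T(\theta)\rangle^2\le C\|A\|_F^2/n. \tag{5.4}$$

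For $p<9$, the same bound follows from the boundedness of the kernel.

The derivatives of $T$ of orders $1,\dots,d+1$ have Frobenius norm at most $C\sqrt\gamma$. Apply (5.4) to these derivatives and use the Sobolev embedding $W^{d,2}(\Theta)\subset C(\Theta)$. This yields

$$S:=\max_a\sup_{\vartheta\in\Theta}|\langle\partial_aT(\vartheta),\widehat T-T(\theta)\rangle|=O_P(\sqrt{\gamma/n}).$$

By Assumption 2.1(ii) and the definition of $\check\theta$,

$$C^{-1}\gamma|\check\theta-\theta|^2\le\|T(\check\theta)-T(\theta)\|_F^2\le2\langle\widehat T-T(\theta),T(\check\theta)-T(\theta)\rangle\le C|\check\theta-\theta|\,S .$$

This gives the claimed rate for $\check\theta$, and rounding preserves it. □

### 5.3. Proofs for Sections 4.1 and 4.2

*Proof of Proposition 4.1.* Let $\theta_0=\theta+O\{(n\gamma)^{-1/2}\}$ be deterministic. Then $\|\Sigma(\theta_0)-\Sigma(\theta)\|_F=O(n^{-1/2})$. Every matrix inverted in the definition of $A_a$ has a bounded inverse, so

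$$\|A_a(\theta_0)-A_a(\theta)\|_F=O(\sqrt{\gamma/n}),\qquad \mathcal I(\theta_0)-\mathcal I(\theta)=o(\gamma).$$

The sum $\sum_i\ell_{\Sigma,A}(Z_i)$ is linear in $A$ and has $L^2$ norm at most $C\sqrt n\|A\|_F$. Hence (4.1), Taylor's formula and (2.2) give

$$\tfrac12\Psi\{\Sigma(\theta_0),A_a(\theta_0)\}=\Delta_a(\theta)+n\{\mathcal I(\theta)(\theta-\theta_0)\}_a+o_P(\sqrt{n\gamma}).$$

For each $c$, only a bounded number of grid points lie within $c(n\gamma)^{-1/2}$ of $\theta$. By Proposition 3.1, the expansion therefore also holds at $\theta_0=\widetilde\theta$. Substitution in (4.2) gives (2.3). □

*Proof of Theorem 4.2.* Put $e(z)=s(z)-z$ on $\mathbb R^n$. This map is odd, hence centered. We use the coupling bound of [22, Lemma 3.1], which rests on [3]: $\|e\|_2^2\le C\lambda_n$. Moreover, $|e(z)|$ is the distance from $z$ to the set of permutations of the score vector, so it is 1-Lipschitz. Gaussian concentration then gives $\|e\|_4^2\le C\lambda_n$.

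Replace $A$ by $A-\operatorname{diag}(A\Sigma)$. This leaves the left-hand side of the claimed inequality unchanged and multiplies $\|A\|_F$ by at most $C$. We may thus assume that $\operatorname{diag}(A\Sigma)=0$.

Write $e_j=e(Z_{\bullet j})$ and $V_j=\sum_kA_{jk}Z_{\bullet k}$. Then

$$n\langle A,\Sigma_n\rangle-\sum_i\ell_{\Sigma,A}(Z_i)=2\sum_j\langle e_j,V_j\rangle+\sum_{j,k}A_{jk}\langle e_j,e_k\rangle .$$

By Lemma 5.1(c), the last sum has variance at most $C\lambda_n^2\|A\|_F^2$.

For $f=\sum_j\langle e_j,V_j\rangle$, apply Lemma 5.1(b) with

$$f-f_j=\langle e_j,V_j\rangle+\Big\langle Z_{\bullet j}-\mathrm E(Z_{\bullet j}\mid Z_{\bullet k},\,k\ne j),\ \sum_{k\ne j}A_{jk}e_k\Big\rangle .$$

Because $(A\Sigma)_{jj}=0$, the vector $V_j$ is independent of $Z_{\bullet j}$. The first term therefore has second moment $(A\Sigma A)_{jj}\|e\|_2^2$. In the second term, the Gaussian residual is independent of the other columns and has iid entries of variance at most 1. Lemma 5.1(a) bounds its second moment by $C\|e\|_2^2\sum_kA_{jk}^2$. Thus $\operatorname{var}f\le C\lambda_n\|A\|_F^2$.

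It remains to control the mean. Let $c_l$ be the squared norm of the component of $s$ of Hermite degree $l$. Then

$$n\kappa_n(\rho)=\sum_{l\ge1}c_l\rho^l,\qquad \sum_{l\ge1}c_l=n,\qquad \sum_{l\ge2}c_l\le\|e\|_2^2 .$$

For $|\rho|\le1-1/K$, it follows that

$$|n\kappa_n'(\rho)-n|\le\sum_{l\ge2}c_l(1+l|\rho|^{l-1})\le C\lambda_n . \tag{5.5}$$

By the Cauchy–Schwarz inequality, $|\mathrm E\Psi_G-n\langle A,\Sigma-\Sigma_0\rangle|\le C\lambda_n\|A\|_F\|\Sigma-\Sigma_0\|_F$. This proves the inequality, and Proposition 4.1 gives the last assertion. □

### 5.4. Proof of Theorem 4.3

By homogeneity, and because the leading terms in (4.1) ignore the diagonal of $A$, we may assume that $A$ has zero diagonal and $\|A\|_F=1$. Write

$$\ell=\ell_{\Sigma,A},\qquad \delta=\|\Sigma-\Sigma_0\|_F,\qquad x_i=\ln r_i .$$

The radii are treated as fixed numbers until the end of the proof. In the first three steps, the number of rows is fixed and $p$ exceeds a threshold depending only on the fixed quantities. Each construction uses finitely many orders of differentiation, so Lemma 5.2(b) applies.

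We also use the auxiliary vector $y=(\ln\zeta_i)_i$. It is independent of $W$, with $\mathrm Ey_i=O(1/p)$ and $\|y_i\|_4=O(p^{-1/2})$. The rows with log-radii $x+y$ are the Gaussian rows $e^{x_i}Z_i$.

#### 5.4.1. Reading the radii from the ranks

Consider $N\ge3$ rows. Each column orders them in one of $N!$ ways. Let $\widehat\mu\in\mathbb R^{N!}$ contain the relative frequencies of these orderings among the $p$ columns. Let $\mu(x)$ be the law of the ordering of $(e^{x_i}G_i)_{i\in[N]}$, where $G$ is standard normal. This is a smooth function of $x$. Uniformly in $x$,

$$\|\widehat\mu-\mu(x)\|_q\le C_{N,q}\,p^{-1/2},\qquad |\mathrm E\widehat\mu-\mu(x)|\le C_N/p. \tag{5.6}$$

The first bound follows from Lemma 5.2(a). For the second, let $\mu^*(x)=\mathrm E\widehat\mu$. Then $\mu(x)=\mathrm E\mu^*(x+y)$, and a second-order Taylor expansion applies by Lemma 5.2(b).

For distinct rows $i,a,b$, let $\beta_{i|ab}(\mu)$ be the mass that $\mu$ gives to orderings in which $i$ lies between $a$ and $b$. This event says that two differences have opposite signs. At $\mu=\mu(x)$, with $v_i=e^{2x_i}$, the Gaussian orthant formula gives

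$$\cos(\pi\beta_{i|ab})=\frac{v_i}{\sqrt{(v_i+v_a)(v_i+v_b)}},\qquad
\cot(\pi\beta_{i|ab})=\frac{v_i}{\sqrt{v_iv_a+v_iv_b+v_av_b}} .$$

The last denominator is symmetric in the three rows, so

$$x_i-x_a=\frac12\ln\frac{\cot(\pi\beta_{i|ab})}{\cot(\pi\beta_{a|ib})}. \tag{5.7}$$

Let $\mathcal O\subset\mathbb R^{N!}$ be the open set on which all the linear forms $\beta_{i|ab}$ lie in $(0,1/2)$. It contains every $\mu(x)$.

For a set $B\subset[N]$ of at least three rows, take $a=\min B$, and for each $i\ne a$ in $B$ fix a third row $b\in B$. Formula (5.7), with coordinate $a$ set to zero, defines a smooth map $\Xi_B:\mathcal O\to\mathbb R^B$ such that

$$\Xi_B\{\mu(x)\}=x_B-x_a\mathbf 1 .$$

This map involves only the orderings of the rows in $B$.

#### 5.4.2. Rows with nearly equal radii

Let $B$ have $m\ge3$ elements, and compute normal scores within $B$:

$$U_B=\sum_{j\ne k}A_{jk}\langle s(X_{Bj}),s(X_{Bk})\rangle,\qquad
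\nu_\Sigma(x_B)=\mathrm EU_B=\sum_{j\ne k}A_{jk}M(\Sigma_{jk},x_B).$$

Here $M(\rho,x_B)$ is the mean of one inner product. It is a known function, which also depends on $m$ and $p$.

By Lemma 5.2(b), $M$ has bounded derivatives. Changing the sign of one column shows that $M(0,\cdot)=0$. Hence its derivatives in $x_B$ of order at most $l$ are bounded by $C_{m,l}|\rho|$. Using $\|\Sigma\|_F^2\le Kp$ and Lemma 5.2(a), we obtain

$$\|\nu_\Sigma\|_{C^l}\le C_{m,l}\sqrt p,\qquad
\|U_B-\nu_{\Sigma_0}(x_B)\|_2\le C_m(1+\delta),\qquad |U_B|\le mp. \tag{5.8}$$

The function $\nu_\Sigma$ is symmetric in its arguments and invariant under adding a constant to all of them. Consequently,

$$\nabla\nu_\Sigma(0)=0. \tag{5.9}$$

The first-order effect of estimating the radii in $\nu_{\Sigma_0}$ is

$$L_B=\big\langle\nabla(\nu_{\Sigma_0}\circ\Xi_B)\{\mu(x)\},\ \widehat\mu-\mu(x)\big\rangle .$$

Like $U_B$, it depends only on the rows in $B$.

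**Proposition 5.3.** *For each $m\ge3$ there are $\eta_m\in(0,1]$ and $p_m$ such that, if $p\ge p_m$ and $\max_{i\in B}x_i-\min_{i\in B}x_i\le\eta_m$, then*

$$\operatorname{var}\Big\{U_B-L_B-\sum_{i\in B}\ell(W_i)\Big\}\le C\lambda_m^2, \tag{5.10}$$

$$|\nu_\Sigma(x_B)-\nu_{\Sigma_0}(x_B)-m\langle A,\Sigma-\Sigma_0\rangle|\le C\lambda_m\delta. \tag{5.11}$$

*The constant $C$ does not depend on $m$.*

*Proof.* Work with the rows in $B$ only. After a translation, assume that $\max_i|x_i|\le\eta\le1$. Let $U(x)$ be the statistic computed from the rows $e^{x_i}W_i$, and write $\nu=\nu_\Sigma$. Up to a constant, $U(x)-\sum_i\ell(W_i)$ equals

$$\Big[U(y)-\sum_i\ell(Z_i)\Big]+\big[U(x)-\nu(x)-U(y)+\nu(y)\big]-\big[\nu(y)-\nu(0)\big]+\sum_i(\zeta_i^2-1)\ell(W_i).$$

The first term has standard deviation at most $C\lambda_m$, by Theorem 4.2 with $m$ rows.

For the second term, put $s_x(z)=s(e^{x_1}z_1,\dots,e^{x_m}z_m)$. Since $A$ is symmetric, $U(x)-U(y)$ is the bilinear sum associated with $u=s_x-s_y$ and $v=s_x+s_y$. Both maps are odd.

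The maps $s_x$ and $s_y$ differ only where some pair of coordinates changes order. For each pair, this happens on a planar double wedge of angle at most $C|x-y|$. Therefore $\|s_x-s_y\|_4^4\le C_m|x-y|$. Applying Lemma 5.2(a) conditionally on $y$ bounds the $L^2$ norm of the second term by $C_m(\eta^{1/4}+p^{-1/8})$.

By (5.8) and (5.9), the third term is at most $C_m\sqrt p\,|y|^2$ in absolute value. The third and fourth terms thus have $L^2$ norm at most $C_mp^{-1/2}$.

The same two relations give $|\nabla\nu_{\Sigma_0}(x)|\le C_m\sqrt p\,\eta$. The derivative of $\Xi_B$ is bounded on the compact set $\mu([-1,1]^m)$. Hence (5.6) gives $\|L_B\|_2\le C_m\eta$.

Finally, $m\kappa_m(\rho)=\mathrm EM(\rho,y)$. By Lemma 5.2(b) and (5.5),

$$|\partial_\rho M(\rho,x)-m|\le C\lambda_m+C_m(\eta+p^{-1/2}).$$

Choose $\eta=\eta_m$ small and $p_m$ large so that each of the final error bounds containing $C_m$ is at most 1. This gives (5.10). The mean value theorem and the Cauchy–Schwarz inequality give (5.11). □

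#### 5.4.3. Removing the bias

The next result allows a group to be weighted by a smooth function of the unknown radii, at almost no cost in bias. We normalize $x_1=0$ and regard $x$ as a point of $\mathbb R^{N-1}$.

**Proposition 5.4.** *Fix $N$, a set $B\subset[N]$ of size $m\ge3$, and $w\in C_c^\infty(\mathbb R^{N-1})$. For all sufficiently large $p$ and each $(\Sigma_0,A)$, there is a function $\psi$ of the ranks of the $N$ rows such that, for all $x$ and all correlation matrices $\Sigma$ with $\delta\le1/(2K)$,*

$$\big\|\psi-w(x)\{U_B-\nu_{\Sigma_0}(x_B)-L_B\}\big\|_2\le C'p^{-1/4}, \tag{5.12}$$

$$\big|\mathrm E\psi-w(x)\{\nu_\Sigma(x_B)-\nu_{\Sigma_0}(x_B)\}\big|\le C'(p^{-m}+p^{-1/8}\delta). \tag{5.13}$$

*The constant $C'$ and the threshold on $p$ depend only on $K,N$ and $w$.*

*Proof.* Write the true matrix as $\Sigma_t=\Sigma_0+tH$, where $H$ is symmetric with zero diagonal, $\|H\|_F=1$ and $|t|\le1/(2K)$. These matrices belong to $\mathcal C_{2K}$, so the preceding bounds apply. The $O(\cdot)$ terms below are uniform in $x,t,H,\Sigma_0$ and $A$. A bound on "the derivatives" means a bound for each fixed order, with a constant depending on that order.

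*The plug-in statistic.* Let $\mathcal Q$ be the support of $w$. Choose $\chi\in C_c^\infty(\mathcal O)$ equal to 1 near $\mu(\mathcal Q)$. For $g$ supported in $\mathcal Q$, define

$$g^\sharp=\chi\cdot(g\circ\Xi_{[N]}),$$

extended by zero outside $\mathcal O$. Then $g^\sharp\{\mu(x)\}=g(x)$ for every $x$, and $\|g^\sharp\|_{C^l}=O(\|g\|_{C^l})$. If $x\notin\mathcal Q$, then $g^\sharp$ vanishes near $\mu(x)$. Set

$$f_1=w^\sharp,\qquad f_0=-w^\sharp\cdot(\nu_{\Sigma_0}\circ\Xi_B),\qquad
\psi_0=f_0(\widehat\mu)+f_1(\widehat\mu)U_B .$$

We can write $\psi_0=f_1(\widehat\mu)\{U_B-\nu_{\Sigma_0}(x_B)\}+\varphi_x(\widehat\mu)$, where $\varphi_x=f_0+\nu_{\Sigma_0}(x_B)f_1$. The function $\varphi_x$ vanishes at $\mu(x)$, its linear Taylor term there is $-w(x)L_B$, and its second derivatives are $O(\sqrt p)$. By (5.6),

$$\|\varphi_x(\widehat\mu)+w(x)L_B\|_2=O(p^{-1/2}).$$

Also by (5.6), the event $|\widehat\mu-\mu(x)|>p^{-1/3}$ has probability smaller than every fixed power of $1/p$. Splitting on this event and using (5.8) gives

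$$\big\|\{f_1(\widehat\mu)-w(x)\}\{U_B-\nu_{\Sigma_0}(x_B)\}\big\|_2=O(p^{-1/3}).$$

Thus $\psi_0$ satisfies (5.12) with $p^{-1/3}$ in place of $p^{-1/4}$. The second bound in (5.6) gives $w(x)\mathrm EL_B=O(p^{-1/2})$. Hence

$$\mathrm E\psi_0=w(x)\{\nu_{\Sigma_t}(x_B)-\nu_{\Sigma_0}(x_B)\}+O(p^{-1/3}). \tag{5.14}$$

*A smooth approximation to the mean.* For multi-indices $\alpha$ and $\iota\in\{0,1\}$, let

$$M_{\alpha,\iota}(x,t)=\mathrm E\big[\{\widehat\mu-\mu(x)\}^\alpha U_B^{\,\iota}\big],$$

and define

$$\mathcal T[g_0,g_1](x,t)=\sum_{\iota=0}^1\ \sum_{|\alpha|<2m+2}\frac{\partial^\alpha g_\iota\{\mu(x)\}}{\alpha!}\,M_{\alpha,\iota}(x,t).$$

Suppose that $g_0$ and its derivatives are $O(\sqrt p)$, and that $g_1$ and its derivatives are $O(1)$. Taylor's formula, (5.6) and $|U_B|\le mp$ give

$$\mathrm E\{g_0(\widehat\mu)+g_1(\widehat\mu)U_B\}=\mathcal T[g_0,g_1](x,t)+O(p^{-m}). \tag{5.15}$$

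Now expand the averages over columns in $M_{\alpha,\iota}$. Each resulting term is a monomial in $\mu(x)$ times the expectation of a bounded function of at most $|\alpha|+2$ columns. The absolute values of the coefficients sum to $O(p^\iota)$, because $\sum_{j,k}|A_{jk}|\le p$. Lemma 5.2(b) therefore shows that, for $x$ in a bounded neighborhood of $\mathcal Q$,

$$\text{the derivatives of }M_{\alpha,\iota}\text{ in }(x,t)\text{ are }O(p^\iota). \tag{5.16}$$

The exponent of $p$ in (5.16) does not increase with the order of differentiation. This is what makes interpolation effective.

*The iteration.* Define functions supported in $\mathcal Q$ by

$$b_0=\mathcal T[f_0,f_1](\cdot,0),\qquad b_{k+1}=b_k-\mathcal T[b_k^\sharp,0](\cdot,0).$$

They are known functions, since they are computed under $\Sigma_0$. We claim that, for fixed $k$ and $l$,

$$\|b_k\|_{C^l}=O(p^{-(k+1)/4}). \tag{5.17}$$

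By (5.14) and (5.15), $b_0=O(p^{-1/3})$. By (5.16), its derivatives are $O(p)$. Inequality (5.2) with $L=16l$ gives (5.17) for $k=0$.

Suppose that (5.17) holds for $k$. The term $\alpha=0$ cancels in the definition of $b_{k+1}$, and (5.6) shows that the remaining moments are $O(p^{-1/2})$. Thus $b_{k+1}=O(p^{-(k+1)/4-1/2})$. By (5.16), its derivatives are $O(p^{-(k+1)/4})$. Inequality (5.2) with $L=2l$ completes the induction.

Put $f_0^*=f_0-\sum_{k=0}^{4m-1}b_k^\sharp$ and

$$\psi=f_0^*(\widehat\mu)+f_1(\widehat\mu)U_B .$$

By (5.17), $|\psi-\psi_0|=O(p^{-1/4})$. This proves (5.12).

For (5.13), fix $x$ and consider

$$R(t)=\mathcal T[f_0^*,f_1](x,t)-w(x)\{\nu_{\Sigma_t}(x_B)-\nu_{\Sigma_0}(x_B)\}.$$

The corrections telescope at $t=0$, so $R(0)=b_{4m}(x)=O(p^{-m})$. On the whole interval $|t|\le1/(2K)$, relations (5.14), (5.15) and (5.17) give $R=O(p^{-1/4})$. By (5.16), the derivatives of $R$ are $O(p)$; note that $\nu_{\Sigma_t}(x_B)=M_{0,1}(x,t)$.

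Inequality (5.2) with $l=1$ and $L=10$ now gives $R'=O(p^{-1/8})$. Hence $R(\delta)=O(p^{-m}+p^{-1/8}\delta)$, and (5.15) yields (5.13). □

#### 5.4.4. Forming the groups

Fix $m\ge3$. Choose nonnegative functions $\chi_1,\dots,\chi_J\in C_c^\infty(\mathbb R)$, each supported in an interval of length $\eta_m$. Require their sum to be at most 1 everywhere and equal to 1 on $[-m,m]$. Put $N=N_m=m^2J$.

For a block of $N$ rows, we define weights through the following auxiliary experiment. Independently for $i=2,\dots,N$, put row $i$ in bin $b$ with probability $\chi_b(x_i-x_1)$, and discard it with the remaining probability. Divide each bin, in the order of the indices, into groups of size $m$. Discard the leftover rows and row 1.

Let $w_B(x)$ be the probability that $B$ is one of the groups. Let $\pi_i=\sum_{B\ni i}w_B(x)$ be the probability that row $i$ is used. If $w_B(x)>0$, then the log-radii in $B$ differ by at most $\eta_m$. With $N'$ denoting the number of rows for which $|x_i-x_1|>m$,

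$$\sum_{i=1}^N(1-\pi_i)\le1+J(m-1)+N'\le N/m+N'. \tag{5.18}$$

Expand the probabilities $1-\sum_b\chi_b(x_i-x_1)$ of being discarded. This writes $w_B$ as a finite linear combination of products

$$\prod_{i\in S}\chi_{b_i}(x_i-x_1),\qquad B\subset S\subset\{2,\dots,N\}.$$

Each product is smooth and compactly supported in the variables on which it depends. Apply Proposition 5.4 to each product, using only the rows in $S\cup\{1\}$. Take the corresponding linear combination and sum over $B$.

The result is a rank statistic $\psi^*$ of the block. For all $x\in\mathbb R^N$, it satisfies

$$\Big\|\psi^*-\sum_Bw_B(x)\{U_B-\nu_{\Sigma_0}(x_B)-L_B\}\Big\|_2\le C_mp^{-1/4},$$

together with the corresponding sum of the bounds (5.13). We enlarge $p_m$ to cover the finitely many thresholds involved.

Let $\varepsilon_B=U_B-L_B-\sum_{i\in B}\ell(W_i)$. Every outcome of the auxiliary experiment consists of at most $N/m$ disjoint groups, and the corresponding $\varepsilon_B$ are independent. By (5.10) and the convexity of the variance,

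$$\operatorname{var}\sum_Bw_B(x)\varepsilon_B\le CN\lambda_m^2/m .$$

Moreover, $\sum_Bw_B(x)\sum_{i\in B}\ell(W_i)=\sum_i\pi_i\ell(W_i)$, and the $\ell(W_i)$ are independent and centered, with bounded variance. Set

$$\mathcal E=\psi^*-\sum_{i=1}^N\ell(W_i)-N\langle A,\Sigma-\Sigma_0\rangle .$$

Combining these facts with (5.11), (5.13) and (5.18), we obtain a constant $C_m^*$ such that

$$\operatorname{var}\mathcal E\le C(N\lambda_m^2/m+N')+C_m^*p^{-1/2}, \tag{5.19}$$

$$|\mathrm E\mathcal E|\le C\delta(N\lambda_m/m+N')+C_m^*(p^{-m}+p^{-1/8}\delta). \tag{5.20}$$

The numbers $N_m$, $p_m$ and $C_m^*$ depend only on $m$ and $K$. Let $m=m(n,p)\ge3$ be the largest integer such that

$$N_m\le\sqrt n,\qquad p_m\le p,\qquad C_m^*\le p^{1/16}.$$

Every fixed $m$ eventually qualifies, so $m(n,p)\to\infty$. Divide the sample into $\lfloor n/N_m\rfloor$ blocks, and define $\Psi(\Sigma_0,A)$ as the sum of their statistics $\psi^*$. If no $m$ qualifies, set $\Psi=0$.

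Let $\omega$ be the sum of the counts $N'$ over the blocks, divided by $n$. Let

$$\mathcal E_n=\Psi(\Sigma_0,A)-\sum_{i=1}^n\ell(W_i)-n\langle A,\Sigma-\Sigma_0\rangle .$$

Given the radii, the blocks are independent, and at most $\sqrt n$ rows lie outside them. Hence (5.19) and (5.20) give

$$n^{-1}\operatorname{var}(\mathcal E_n\mid r)\le C\big(\lambda_m^2/m+\omega+p^{-1/4}+n^{-1/2}\big),$$

$$n^{-1/2}|\mathrm E(\mathcal E_n\mid r)|\le C\sqrt n\,\delta\big(\lambda_m/m+\omega+p^{-1/16}+n^{-1/2}\big)+\sqrt n\,p^{1-m}.$$

Assumption 2.2 implies that $\mathrm E\omega\to0$. The product $\sqrt n\,\delta$ is bounded. Finally, $\sqrt n\,p^{1-m}\to0$ because $m\to\infty$ and $\ln n=O(\ln p)$. Therefore $\mathcal E_n=o_P(\sqrt n)$.

The difference $\sum_i\{\ell(Z_i)-\ell(W_i)\}=\sum_i(\zeta_i^2-1)\ell(W_i)$ has $L^2$ norm at most $C\sqrt{n/p}$. This proves (4.1), and Proposition 4.1 completes the proof. □

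## 6. Discussion

In a structured elliptical copula model, the many columns make the incidental parameter bias dominant, but they also supply the information needed to remove it. Validity for all generators can then be combined with Gaussian efficiency.

The estimator of Theorem 4.2 is explicit. That of Theorem 4.3 establishes that the bound can be attained, but its slowly growing groups and repeated corrections are not meant for computation. A practical version would be valuable.

The results have three further limits. For non-Gaussian generators, they do not cover all sequences $p\to\infty$ with $p=n^{o(1)}$. The bound on the spectrum excludes pervasive factors. Finally, optimality at a given generator is proved for scale mixtures of normals; for other generators we prove that the Gaussian variance is attained, but not that it is the smallest possible.
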